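# The Causal-Effect Score, One Tuple at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azúa and Bertossi characterized the *Generalized Causal-Effect Score* by four axioms, for monotone Boolean queries over arbitrary probabilistic databases. We give a short, self-contained proof of their theorem. Uniqueness follows by splitting a smallest counterexample on a single tuple, with one use of each axiom. We also obtain the reduction behind their complexity dichotomy from a telescoping sum.

## 1. Introduction

One way to explain a query answer is to give each tuple of the database (DB) an *attribution score*. The *Causal-Effect Score* (CES) of Salimi et al. (2016) compares the expected answer when a tuple is forced into the DB with the expected answer when it is forced out. Azúa and Bertossi (2025) extended it to arbitrary distributions, obtaining the *Generalized Causal-Effect Score* (GCES). Their main theorem says that the GCES is the only score with four properties, called DUM, G-EFF, G-SYM and LIN.

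Their proof follows the classical route for power indices. It writes a query as a disjunction over its minimal satisfying sets, solves the axioms for each conjunction of tuples, and extends the solution recursively to disjunctions.

In this work, we prove the same theorem without those three stages. If two scores satisfy the axioms but disagree on a query, then G-EFF, G-SYM and DUM supply a tuple on which the query splits into two strictly stronger queries. By LIN, the scores must also disagree on one of these or on their conjunction. So there is no smallest counterexample. Existence becomes shorter too: the premise of G-SYM implies that deleting either of two tuples gives the same answer in every world, and it is enough to take expectations.

Section 2 fixes notation and reviews earlier proofs. Section 3 treats interventions as operations on queries. Section 4 revisits the complexity dichotomy, and is not needed afterwards. Section 5 states the characterization, and Section 6 compares the proofs. The Appendix contains all proofs.

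## 2. Background

**Relational Databases.** We fix a finite instance $D$, partitioned into its *endogenous* tuples $D^{en}$ and its *exogenous* tuples $D^{ex}$, and put $N:=|D^{en}|$. A *world* is an instance $V$ with $D^{ex}\subseteq V\subseteq D$. For $W\subseteq D^{en}$, we write $\overline W$ for the world $W\cup D^{ex}$.

A *Boolean query* $\mathcal Q$ maps each instance $I$ to $\mathcal Q[I]\in\{0,1\}$. Queries may mention constants, and equivalent queries are identified. A tuple $\tau$ also denotes the query "$\tau\in I$". The class $\mathsf{MBQ}$ consists of the *monotone* Boolean queries, those for which $I\subseteq I'$ implies $\mathcal Q[I]\le \mathcal Q[I']$.

**Probabilistic Databases.** A probabilistic database (PDB) $D^p$ is given by any probability distribution $p$ on the worlds. Some worlds may have probability $0$. The probability of a query is
$$P(\mathcal Q,D^p)=\mathbb E(\mathcal Q)=\sum_V p(V)\,\mathcal Q[V].$$
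In a *tuple-independent* PDB (TID), the endogenous tuples are present independently, each with its own probability.

**Related Work.** LIN is the transfer axiom of Dubey (1975). Dubey and Shapley (1979) used it to characterize the Banzhaf index, and Azúa and Bertossi (2025) adapted their argument. These are the closest earlier proofs.

The recursion in that argument can be replaced by inclusion–exclusion over minimal winning coalitions (Einy, 1987; see Abe, 2026, for a recent use). One can also remove such coalitions one at a time (Laruelle and Valenciano, 2001), or use the fact that a valuation on a finite distributive lattice is determined by its values on the bottom element and the join-irreducibles (Rota, 1971). All these approaches go through minimal winning coalitions or unanimity games.

Our tools are classical. Subtracting two solutions and choosing a smallest counterexample are standard devices. Identity (2) below is the monotone case of the Boole–Shannon expansion (Shannon, 1949). Its probabilistic form, used in Section 4, is the pivotal decomposition of reliability theory (Birnbaum, 1969). We use efficiency only to infer that a gain for one tuple forces a loss for another, in the spirit of the gain-loss axiom of Einy and Haimanko (2011). Our contribution is to let the axioms select the tuple on which to expand.

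## 3. The Causal-Effect Score via Intervened Queries

The interventions $do(\tau\ \mathsf{in})$ and $do(\tau\ \mathsf{out})$ move the probability of each world $V$ to $V\cup\{\tau\}$ and to $V\setminus\{\tau\}$, respectively. Equivalently, we can keep the distribution and change the query.

**Definition 1.** For $\tau\in D^{en}$, the *intervened queries* are
$$\mathcal Q^{+\tau}[I]:=\mathcal Q[I\cup\{\tau\}],\qquad \mathcal Q^{-\tau}[I]:=\mathcal Q[I\setminus\{\tau\}].$$
The GCES of $\tau$ is
$$\mathit{CE}(D^p,\mathcal Q,\tau):=\mathbb E(\mathcal Q\mid do(\tau\ \mathsf{in}))-\mathbb E(\mathcal Q\mid do(\tau\ \mathsf{out}))=\mathbb E(\mathcal Q^{+\tau})-\mathbb E(\mathcal Q^{-\tau}).\tag{1}$$
When $D^p$ is fixed, we write $\mathit{CE}_\tau(\mathcal Q)$. ∎

If $\mathcal Q$ is monotone, then so are $\mathcal Q\wedge\tau$ and $\mathcal Q^{-\tau}$, and
$$\mathcal Q=(\mathcal Q\wedge\tau)\vee\mathcal Q^{-\tau}.\tag{2}$$
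Indeed, both disjuncts imply $\mathcal Q$. Conversely, an instance that satisfies $\mathcal Q$ satisfies the first disjunct if it contains $\tau$, and the second if it does not.

**Example 1.** Let $D$ consist of the endogenous edges $\tau_1\!:E(a,b)$, $\tau_2\!:E(a,c)$ and $\tau_3\!:E(c,b)$. The query $\mathcal Q=\tau_1\vee(\tau_2\wedge\tau_3)$ asks whether they connect $a$ to $b$, and it holds in five worlds. Splitting on $\tau_2$ gives
$$\mathcal Q\wedge\tau_2=\tau_2\wedge(\tau_1\vee\tau_3),\qquad \mathcal Q^{-\tau_2}=\tau_1.$$
These hold in three and four worlds, respectively. Their conjunction $\tau_1\wedge\tau_2$ holds in two. ∎

## 4. Complexity of the CES

On a TID, the probability of a query can be recovered from causal effects by adding the tuples one at a time.

**Proposition 2.** Let $D^p$ be a TID whose endogenous tuples $\tau_1,\dots,\tau_N$ have probabilities $p_1,\dots,p_N$. Let $D_i^p$ be its restriction to $D^{ex}\cup\{\tau_1,\dots,\tau_i\}$. For every Boolean query $\mathcal Q$,
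$$P(\mathcal Q,D^p)=\mathcal Q[D^{ex}]+\sum_{i=1}^N p_i\cdot\mathit{CE}(D_i^p,\mathcal Q,\tau_i).\tag{3}$$
∎

A Boolean conjunctive query (BCQ) is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint. Dalvi and Suciu (2007) proved that, for a fixed BCQ without self-joins, computing $P(\mathcal Q,D^p)$ on TIDs with rational probabilities takes polynomial time if $\mathcal Q$ is hierarchical, and is #P-hard under Turing reductions otherwise. Like the original proof, ours derives the next theorem from that result.

**Theorem 3** (Azúa and Bertossi, 2025, Theorem 10). Fix a BCQ $\mathcal Q$ without self-joins. Computing $\mathit{CE}(D^p,\mathcal Q,\tau)$ on TIDs takes polynomial time if $\mathcal Q$ is hierarchical, and is #P-hard otherwise. ∎

**Remark 4.** The original reduction decomposes the query into components and adds fresh tuples of probability $1$. Its authors ask whether such tuples can be avoided. They can, because (3) adds no tuples and changes no probabilities. For every non-hierarchical BCQ without self-joins, computing $P(\mathcal Q,D^p)$ is #P-hard even when all tuples have probability $\frac12$ (Amarilli and Kimelfeld, 2021, Theorem 3.1). By (3), so is computing the CES when all tuples are endogenous with probability $\frac12$. ∎

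## 5. Characterizing the GCES

Fix an arbitrary PDB $D^p$. The following notions and axioms are those of Azúa and Bertossi (2025).

**Definition 5.** For $\mathcal Q\in\mathsf{MBQ}$, $W\subseteq D^{en}$ and $\tau\in D^{en}$, let
$$\Delta(\mathcal Q,W,\tau):=\mathcal Q[\overline W\cup\{\tau\}]-\mathcal Q[\overline W]\ \in\{0,1\}.$$
The *power* and the *weighted power* of $\tau$ are
$$\mathit{Power}(\mathcal Q,\tau):=\sum_{W\subseteq D^{en}\setminus\{\tau\}}\Delta(\mathcal Q,W,\tau),\qquad
\mathit{Power}^w(\mathcal Q,\tau):=\sum_{W\subseteq D^{en}\setminus\{\tau\}}\Delta(\mathcal Q,W,\tau)\,p(\overline W).$$
∎

A *score function* is a map $\psi:\mathsf{MBQ}\to\mathbb R^N$, with one coordinate $\psi_\tau$ for each $\tau\in D^{en}$. The axioms range over all $\mathcal Q,\mathcal Q'\in\mathsf{MBQ}$ and $\tau,\tau'\in D^{en}$.

- **DUM:** If $\mathit{Power}(\mathcal Q,\tau)=0$, then $\psi_\tau(\mathcal Q)=0$.

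- **G-EFF:**
$$\sum_{\tau\in D^{en}}\psi_\tau(\mathcal Q)=\sum_{W\subsetneq D^{en}}\ \sum_{\tau\in D^{en}\setminus W}\Delta(\mathcal Q,W,\tau)\,\big(p(\overline W)+p(\overline W\cup\{\tau\})\big).$$

- **G-SYM:** If $\Delta(\mathcal Q,W,\tau)=\Delta(\mathcal Q,W,\tau')=0$ for all $W\subseteq D^{en}\setminus\{\tau,\tau'\}$, then
$$\psi_\tau(\mathcal Q)-\mathit{Power}^w(\mathcal Q,\tau)=\psi_{\tau'}(\mathcal Q)-\mathit{Power}^w(\mathcal Q,\tau').$$

- **LIN:** $\psi(\mathcal Q\vee\mathcal Q')+\psi(\mathcal Q\wedge\mathcal Q')=\psi(\mathcal Q)+\psi(\mathcal Q')$.

**Example 2** (Example 1 continued). Give each world probability $\frac18$. For the GCES, LIN applied to the split on $\tau_2$ reads
$$\underbrace{(\tfrac34,\tfrac14,\tfrac14)}_{\mathit{CE}(\mathcal Q)}=\underbrace{(\tfrac14,\tfrac34,\tfrac14)}_{\mathit{CE}(\mathcal Q\wedge\tau_2)}+\underbrace{(1,0,0)}_{\mathit{CE}(\tau_1)}-\underbrace{(\tfrac12,\tfrac12,0)}_{\mathit{CE}(\tau_1\wedge\tau_2)}.$$
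Every query on the right holds in fewer worlds than $\mathcal Q$. ∎

**Theorem 6** (Azúa and Bertossi, 2025, Theorem 13). For every PDB $D^p$, exactly one score function $\psi:\mathsf{MBQ}\to\mathbb R^N$ satisfies DUM, G-EFF, G-SYM and LIN, namely the GCES. ∎

The proof, in Appendix B, uses only the definitions and identity (2).

## 6. Discussion and Conclusions

*What the Proof Removes:* The classical route needs a normal form for monotone queries, a separate argument for conjunctions of tuples, and a passage from these to all queries. Ours has one descent step and no separate base case. Minimal satisfying sets and unanimity games never appear, and the unknown score is never computed from the axioms.

*The Role of Monotonicity:* Monotonicity gives (2), and it prevents cancellation in $\mathit{Power}(\mathcal Q,\tau)$. The original proof also invokes it to verify G-SYM, but our verification shows that it is not needed there.

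*Smaller Query Classes:* The conjunction of the two disjuncts in (2) is $\mathcal Q^{-\tau}\wedge\tau$. The proof therefore applies to every subclass of $\mathsf{MBQ}$ closed under $\mathcal Q\mapsto\mathcal Q\wedge\tau$ and $\mathcal Q\mapsto\mathcal Q^{-\tau}$, with LIN required only for the splits (2). It also applies unchanged if queries are identified whenever they agree on all worlds of $D$.

## Appendix: Proofs

### A. Proofs of Section 4

**Proof of Proposition 2.** Take expectations in $D_i^p$. By independence,
$$P(\mathcal Q,D_i^p)=p_i\,\mathbb E(\mathcal Q^{+\tau_i})+(1-p_i)\,\mathbb E(\mathcal Q^{-\tau_i}),\qquad P(\mathcal Q,D_{i-1}^p)=\mathbb E(\mathcal Q^{-\tau_i}).$$
Hence $P(\mathcal Q,D_i^p)-P(\mathcal Q,D_{i-1}^p)=p_i\cdot\mathit{CE}(D_i^p,\mathcal Q,\tau_i)$. Sum over $i$, and use $P(\mathcal Q,D_0^p)=\mathcal Q[D^{ex}]$. ∎

**Proof of Theorem 3.** By (1), the CES is the difference of the probabilities of $\mathcal Q$ on two TIDs, obtained by resetting the probability of $\tau$ to $1$ and to $0$. By (3), the probability of $\mathcal Q$ can be computed in polynomial time from $N$ values of the CES. The two problems are thus polynomial-time equivalent, and the dichotomy of Dalvi and Suciu transfers. ∎

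### B. Proof of Theorem 6

**Existence.** For $W\subseteq D^{en}\setminus\{\tau\}$, the function $\mathcal Q^{+\tau}-\mathcal Q^{-\tau}$ takes the value $\Delta(\mathcal Q,W,\tau)$ on both $\overline W$ and $\overline W\cup\{\tau\}$. So (1) gives
$$\mathit{CE}_\tau(\mathcal Q)=\sum_{W\subseteq D^{en}\setminus\{\tau\}}\Delta(\mathcal Q,W,\tau)\,\big(p(\overline W)+p(\overline W\cup\{\tau\})\big).$$
If $\mathit{Power}(\mathcal Q,\tau)=0$, every term vanishes, which gives DUM. Summing over $\tau$ gives G-EFF. LIN holds because (1) is linear in $\mathcal Q$, and $(\mathcal Q\vee\mathcal Q')+(\mathcal Q\wedge\mathcal Q')=\mathcal Q+\mathcal Q'$.

For G-SYM, note that $\mathit{Power}^w(\mathcal Q,\tau)=\mathbb E(\mathcal Q^{+\tau}-\mathcal Q)$, since worlds containing $\tau$ contribute $0$ to this expectation. Therefore
$$\mathit{CE}_\tau(\mathcal Q)-\mathit{Power}^w(\mathcal Q,\tau)=\mathbb E(\mathcal Q)-\mathbb E(\mathcal Q^{-\tau}).$$
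The premise of G-SYM says that adding just one of $\tau,\tau'$ to a world containing neither leaves the answer unchanged. Thus, for every world $V$,
$$\mathcal Q[V\setminus\{\tau\}]=\mathcal Q[V\setminus\{\tau,\tau'\}]=\mathcal Q[V\setminus\{\tau'\}].$$
Hence $\mathbb E(\mathcal Q^{-\tau})=\mathbb E(\mathcal Q^{-\tau'})$, and G-SYM follows.

**Uniqueness.** Let $\psi$ satisfy the four axioms, and put $\delta:=\psi-\mathit{CE}$. Suppose that $\delta(\mathcal Q)\neq0$ for some $\mathcal Q\in\mathsf{MBQ}$. Choose such a $\mathcal Q$ that is true in as few worlds as possible, counting those of probability $0$ too. We apply each axiom to both $\psi$ and $\mathit{CE}$.

1. By G-EFF, the coordinates of $\delta(\mathcal Q)$ sum to $0$. So there are tuples $\tau,\tau'$ with $\delta_\tau(\mathcal Q)\,\delta_{\tau'}(\mathcal Q)<0$.

2. Since $\delta_\tau(\mathcal Q)\ne\delta_{\tau'}(\mathcal Q)$, the premise of G-SYM fails. After exchanging the names of $\tau$ and $\tau'$ if necessary, $\Delta(\mathcal Q,W,\tau')=1$ for some $W\subseteq D^{en}\setminus\{\tau,\tau'\}$. In the world $\overline W\cup\{\tau'\}$, the query $\mathcal Q$ is true and $\mathcal Q\wedge\tau$ is false.

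3. Since $\delta_\tau(\mathcal Q)\ne0$, the premise of DUM fails. So $\Delta(\mathcal Q,U,\tau)=1$ for some $U\subseteq D^{en}\setminus\{\tau\}$. In the world $\overline U\cup\{\tau\}$, the query $\mathcal Q$ is true and $\mathcal Q^{-\tau}$ is false.

4. Both disjuncts of $\mathcal Q=(\mathcal Q\wedge\tau)\vee\mathcal Q^{-\tau}$ are therefore true in fewer worlds than $\mathcal Q$, and so is their conjunction. By the choice of $\mathcal Q$, the function $\delta$ vanishes on all three. Now LIN gives $\delta(\mathcal Q)=0$, a contradiction.

Hence $\psi=\mathit{CE}$. ∎
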